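# Data-Driven Reflection Control with Convex Costs: A Relative Entropy Bound on Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reflection control when the entire law of the input is unknown. The input is a uniformly stable Itô process or compound point process with bounded coefficients, which may depend on its past and on hidden variables. The holding cost is convex and has at most a small exponential growth rate. We prove that the control which is optimal for a forecast law $Q$ has regret at most $C(1+\mathrm{KL}_T(P\|Q))$ under the true law $P$, whenever both laws belong to this class. The benchmark is the best nonanticipative control that knows $P$, and $C$ does not depend on the horizon $T$.

For Brownian inputs with drift in a compact negative interval, one control then attains the minimax rates $n\log(2T/n)$ for drifts with $n$ pieces and $V^{2/3}T^{1/3}+\log T$ for drifts of variation $V$. The same control has logarithmic regret for hidden Markov drifts and sublinear regret for every exogenous stationary drift. For $d$ controlled components with light upper tails and a smooth cost with diagonally dominant Hessian, the entropy bound holds with an extra factor $d\log^3(dT)$.

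## 1 Introduction

Reflection control is a basic model of production and inventory decisions. A net input drifts downward, and the controller pushes it upward to keep the holding cost small. Each push is irreversible. For Brownian input with constant parameters, reflection at a fixed level is optimal (Yang, Yao and Ye, 2020). Pang, Yao and Yin (2026) showed that this level can be learned with regret $O(\log T)$.

Their method estimates one number and inserts it into an explicit optimality equation. When demand switches between hidden regimes, changes over time or depends on its own history, no such equation is available. The optimal boundary is then a functional of the whole observed past. One observation of Pang, Yao and Yin survives, however: every reflection control produces informative data. This suggests that learning to reflect should cost no more than learning to predict the input. We prove that it does.

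Our contributions are as follows.

Theorem 1 bounds the regret of the plug-in control by a constant times one plus the relative entropy between the true and forecast laws. Relative entropy is the expected excess logarithmic loss of the forecast. The theorem covers stable Brownian and queueing inputs with bounded coefficients, and convex costs that include piecewise linear ones. It requires no Markov property, stationarity, identifiability or regularity of the optimal boundary. The linear dependence is essential: a first-order bound of the form $(T\cdot\mathrm{KL}_T)^{1/2}$ could never give logarithmic regret.

Theorem 2 applies this to Brownian inputs with drift in a compact negative interval. It gives one control that adapts to abrupt changes, gradual changes, hidden regimes and exogenous stationary drifts. For the first two classes we prove matching lower bounds.

Theorem 3 treats several interacting components under an upper tail condition, for smooth costs with diagonally dominant Hessian. There the forecast may be any probability measure.

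The analysis separates transient regret from learning regret, and decomposes the latter by *levels of cumulative control* instead of by time intervals. Each level gives an optimal stopping problem. The main step is Proposition 2: on a block of levels, the second moment of the excess cost is at most a constant times its mean. This holds for piecewise linear costs because every excursion of the input above a level must return through that level. Applying the inequality under both laws turns a first-order change of measure into a second-order bound.

### 1.1 Literature Review

The closest work is Pang, Yao and Yin (2026). We use their model, their prior stability bound in a generalized form, and their comparison with the process reflected at zero. Ankirchner et al. (2024) obtain logarithmic regret for a related drift control problem. Christensen, Strauch and Trottner (2024) and Christensen, Holk Thomsen and Trottner (2024) obtain polynomial regret for fully observed diffusions with unknown drift. Lee (2026) transfers parameter risk to regret for trading bands driven by Markov processes.

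Quadratic performance gaps for plug-in control are known for linear-quadratic systems (Mania, Tu and Recht, 2019) and for parametric linear-convex systems over a fixed horizon (Szpruch, Treetanthiploet and Zhang, 2021). Blanchet, Hao and Xu (2026) prove logarithmic episodic regret for diffusions, with constants that can grow exponentially in the horizon. We know of no earlier horizon-free quadratic gap for singular control that is uniform over path-dependent laws.

Inventory control with hidden regimes and a known model is studied by Bayraktar and Ludkovski (2010), Cadenillas, Lakner and Pinedo (2013), and Federico, Ferrari and Rodosthenous (2023). For unknown partially observed Markov decision processes, Xiong et al. (2022) obtain regret of order $T^{2/3}$, up to logarithms, under identifiability conditions. Amiri, Sinclair and Udenio (2026) study nonstationary inventory learning within base-stock policies, and Xu (2026) studies online control against a given policy class. Our benchmark is the optimum over all admissible controls. The rate $V^{2/3}T^{1/3}$ is familiar from online learning without dynamics (Baby and Wang, 2021).

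Several of our tools are established. The reduction of monotone control to optimal stopping is due to Karatzas and Shreve (1984); see Baldursson and Karatzas (1997) and Bank and El Karoui (2004) for non-Markovian versions. Proposition 2 is a Bernstein condition in the sense of Bartlett and Mendelson (2006). The variance-sensitive change of measure follows an idea used by Foster and Krishnamurthy (2021) and Wang et al. (2024). Mixtures over finite nets are standard in universal prediction (Merhav and Feder, 1998; Yang and Barron, 1999).

### 1.2 Organization

Section 2 states the model and results. Section 3 decomposes the regret, and Sections 4 and 5 bound its parts. Section 6 proves the theorems, and Section 7 concludes. The four lemmas are proved in the appendix.

## 2 Model and Main Results

### 2.1 Model

Let $(\Omega,\mathcal F)$ carry a right-continuous filtration $(\mathcal F_t)$. It represents the controller's observations and may include side information. The input $X$ is adapted and càdlàg, has no negative jumps, and starts at $0$. A control $Y$ is admissible if it is adapted, nonnegative, nondecreasing and right-continuous. The state is $Z=X+Y$. Under a law $P$, the cost and regret are

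$$J_P(Y,T)=\mathbb E_P\int_0^T h(X(t)+Y(t))\,dt,\qquad R_P(Y,T)=J_P(Y,T)-\inf_{Y'}J_P(Y',T),\tag{1}$$

where the infimum is over all admissible controls. Write $\mathrm{KL}_T(P\|Q)$ for the relative entropy on $\mathcal F_T$. Set

$$L(t)=\sup_{s\le t}(-X(s)),\qquad W=X+L,\qquad H_y=\inf\{t:X(t)<-y\}.$$

Thus $W$ is the input reflected at zero. Fix $\gamma>0$ and $A\ge1$.

**Assumption 1.** The cost $h:\mathbb R\to[0,\infty)$ is convex and has its unique minimum at $0$. For some $0<b<\gamma/2$, we have $h(z)=O(e^{bz})$ as $z\to+\infty$.

Fix one of the two input types below. We denote by $\mathcal P$ the class of laws that satisfy the following assumption with that type.

**Assumption 2.** Possibly on an extension of the probability space, with a larger filtration $(\mathcal G_t)$, the input has the chosen form:

- **(B)** $dX(t)=\theta(t)\,dt+\sigma(t)\,dB(t)$, where $B$ is a $(\mathcal G_t)$-Brownian motion and $\theta,\sigma$ are progressive, with $|\theta|\le A$ and $1/A\le\sigma\le A$.
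- **(J)** $X(t)=D(t)-t$, where $D$ is a nondecreasing pure-jump process. Its compensator $\nu_t(dz)\,dt$ satisfies $\nu_t((0,\infty))\le A$ and $\int_{(r,\infty)}e^{\gamma(z-r)}\nu_t(dz)\le A\,\nu_t((r,\infty))$ for all $r\ge0$.

Moreover, for every $(\mathcal G_t)$-stopping time $\rho$,

$$\sup_{t\ge0}\mathbb E_P\,e^{\gamma W(t)}\le A,\tag{2}$$

$$\mathbb E_P\Big[\int_\rho^\infty e^{\gamma(X(t)-X(\rho))}dt\,\Big|\,\mathcal G_\rho\Big]\le A\quad\text{on }\{\rho<\infty\}.\tag{3}$$

The class $\mathcal P$ is closed under countable mixtures, since the mixing index can be placed in $\mathcal G_0$.

Suppose that $\sigma$ is constant, $-\theta_1\le\theta(t)\le-\theta_0<0$ and $\gamma<2\theta_0/\sigma^2$. Then (2) and (3) hold for large $A$, by pathwise comparison with Brownian motion of drift $-\theta_0$. This is the prior bound of Pang, Yao and Yin. Conditions (2) and (3) themselves do not require the drift to be negative at every instant.

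Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $h,b,\gamma,A$.

### 2.2 Optimal Reflection Control under Full Information

Let $g$ be the right derivative of $h$. It is negative on $(-\infty,0)$, nonnegative at $0$ and positive on $(0,\infty)$. Define

$$S_y(t)=\int_0^t g(X(s)+y)\,ds,\qquad y>0.$$

This is the marginal cost saved by postponing the $y$-th unit of control until time $t$.

For a constant $K\ge2$, a *schedule* is a family $(\eta_y)_{y>0}$ of stopping times with the following properties on every path:

- $y\mapsto\eta_y$ is nondecreasing and right-continuous;
- $\eta_y\le H_{y+K}$;
- $X(\eta_y)+y\le0$ whenever $\eta_y<\infty$.

A schedule defines the admissible control $Y(t)=\int_0^\infty\mathbf 1\{\eta_y\le t\}\,dy$, which satisfies $L-K\le Y\le L$. A schedule $(\tau_y)$ is *$P$-optimal* if each $\tau_y$ maximizes $\mathbb E_PS_y(\rho)$ over all almost surely finite stopping times $\rho$.

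**Lemma 1.** *For all sufficiently large $K$, depending only on $h,b,\gamma,A$, and all $P\in\mathcal P$:*

1. *$\mathbb E_PS_y(\rho)\le\mathbb E_PS_y(\rho\wedge H_{y+K})$ for every $y>0$ and every finite stopping time $\rho$.*
2. *A $P$-optimal schedule exists.*

Fix such a $K$. Let $Y^P$ denote the control of any $P$-optimal schedule. It does not depend on $T$.

Since $g(z)\le h(z+1)$, we have

$$|g(z)|\le Ce^{bz},\qquad 1+h(z)+|g(z)|\le Ce^{\gamma z}\qquad(z\ge-2K).\tag{4}$$

By (3) and (4), $\mathbb E_PH_y<\infty$, and $\sup_{t\le H_{y+K}}|S_y(t)|$ is integrable. Comparing $\tau_y$ with $\rho\wedge\tau_y$ and with $\rho\vee\tau_y$ gives

$$\mathbb E_P\int_{\rho\wedge\tau_y}^{\tau_y}g(X+y)\,dt\ \ge\ 0\ \ge\ \mathbb E_P\int_{\tau_y}^{\rho\vee\tau_y}g(X+y)\,dt.\tag{5}$$

We also need a way to delay a stopping time $\rho$. Put $\rho^{y}=\rho$ if $X(\rho)+y\le0$, and $\rho^y=\inf\{t\ge\rho:X(t)+y<0\}$ otherwise. Then $\rho^y$ is nondecreasing in $y$ and $X(\rho^y)+y\le0$. In addition, $g(X+y)\ge0$ on $[\rho,\rho^y)$.

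### 2.3 Data-Driven Reflection Control

**Algorithm 1 (Forecast-then-reflect).**

1. Choose laws $Q_k\in\mathcal P$ and positive weights $w_k$ summing to one. Set $Q=\sum_kw_kQ_k$.
2. Compute a $Q$-optimal schedule.
3. Apply the control $Y^Q$ to the observed input.

Learning takes place through conditioning under $Q$. There is no exploration phase and no updating grid.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C=C(h,b,\gamma,A)$ such that, for all $P,Q\in\mathcal P$ and all $T>0$,*

$$R_P(Y^Q,T)\le C\big(1+\mathrm{KL}_T(P\|Q)\big).$$

Because $Q\ge w_kQ_k$, Algorithm 1 satisfies

$$R_P(Y^Q,T)\le C\Big(1+\inf_k\big\{\log(1/w_k)+\mathrm{KL}_T(P\|Q_k)\big\}\Big).\tag{6}$$

Now let $dX=\theta(t)\,dt+\sigma\,dB$, with only $X$ observed. We treat the constant $\sigma$ as given, since the quadratic variation reveals it. Girsanov's theorem gives

$$\mathrm{KL}_T(P\|Q)=\frac1{2\sigma^2}\,\mathbb E_P\int_0^T\big(\hat\theta^P(t)-\hat\theta^Q(t)\big)^2dt,\tag{7}$$

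where $\hat\theta^P$ and $\hat\theta^Q$ are the conditional means of the drift given the observed path. In this case the regret is bounded by the cumulative squared error of the drift forecast.

**Theorem 2.** *Fix $0<\theta_0<\theta_1$ and $\lambda_0>0$. Let the drift take values in $[-\theta_1,-\theta_0]$, and let $h$ satisfy Assumption 1 with some $\gamma<2\theta_0/\sigma^2$. There is one admissible control $Y$ with the following guarantees for every $T\ge2$.*

1. *If $\theta(\cdot)$ is deterministic and has at most $n\le T$ constant pieces on $[0,T]$, then $R_P(Y,T)\le Cn\log(2T/n)$.*
2. *If $\theta(\cdot)$ is deterministic and has total variation at most $V\le T$ on $[0,T]$, then $R_P(Y,T)\le C(V^{2/3}T^{1/3}+\log T)$.*
3. *If $\theta(\cdot)$ is a function of an $m$-state Markov chain that is independent of $B$ and has transition rates at most $\lambda_0$, then $R_P(Y,T)\le Cm^2\log(mT)$.*
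4. *If $\theta(\cdot)$ is a measurable stationary process independent of $B$, then $R_P(Y,T)/T\to0$.*

*For all $T\ge T_0$, the rates in parts 1 and 2 are minimax. That is, every admissible control has regret at least $c$ times the stated rate for some drift in the class. The constants $c,C,T_0$ depend only on $h,b,\gamma,\sigma,\theta_0,\theta_1,\lambda_0$.*

The control does not know $n$, $V$, $m$ or which case holds. In part 3, the chain may be reducible or unidentifiable.

### 2.4 Several Interacting Components

In this subsection, $X$ is any adapted càdlàg process in $\mathbb R^d$ with $X(0)=0$. Each component of $Y$ is an admissible control, and regret is defined by (1).

**Assumption 3.** The cost $h\in C^2(\mathbb R^d)$ satisfies $h(0)=0$ and $\nabla h(0)=0$. For some $\mu,\Lambda>0$ and all $i$,

$$\mu+\sum_{k\ne i}|\partial_{ik}h|\le\partial_{ii}h\le\Lambda .$$

For fixed $\theta_0>0$, define

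$$M(T)=\max_i\ \sup_{0\le s\le t\le T}\big\{X_i(t)-X_i(s)+\theta_0(t-s)\big\}.$$

**Theorem 3.** *Suppose Assumption 3 holds and $T\ge2$. For every probability measure $Q$ there is an admissible control $Y^{Q,T}$ such that*

$$R_P(Y^{Q,T},T)\le C\big(1+d\log^3(dT)\,\mathrm{KL}_T(P\|Q)\big)$$

*for every $P$ with $\mathbb E_Pe^{\gamma M(T)}\le AdT$. Here $C=C(\mu,\Lambda,\theta_0,\gamma,A)$.*

The tail condition holds, for suitable $\gamma$ and $A$, when each component has drift at most $-2\theta_0$ and bounded volatility. The components may be arbitrarily dependent.

## 3 Sample-Path Construction and Regret Decomposition

We return to one dimension. Let $(\tau_y)$ be $P$-optimal, and let $(\eta_y)$ be any schedule, with control $Y$. For $j\ge0$, put $I_j=(jK,(j+1)K]$ and $T_j=H_{jK}$. Define

$$\Delta_j(t)=\int_{I_j}g(X(t)+y)\big(\mathbf 1\{\eta_y\le t\}-\mathbf 1\{\tau_y\le t\}\big)dy,\qquad\Xi_j=\int_0^\infty\Delta_j(t)\,dt.$$

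Then $h(X+Y)-h(X+Y^P)=\sum_j\Delta_j$, and $\Xi_j=\int_{I_j}(S_y(\tau_y)-S_y(\eta_y))\,dy$.

The process $\Delta_j$ vanishes outside $[T_j,T_{j+2})$, so at most two blocks are active at any time. By (4), $|\Delta_j|\le Ce^{\gamma(X+jK)}$. Since $X(T_j)=-jK$, condition (3) gives

$$\mathbb E_P\Big[\int_0^\infty|\Delta_j|\,dt\,\Big|\,\mathcal F_{T_j}\Big]\le C.\tag{8}$$

Also $\sum_jP(T_j\le T)\le1+\mathbb E_PL(T)/K<\infty$. We may therefore sum over the blocks:

$$R_P(Y,T)=\underbrace{R_P(Y^P,T)}_{R_1}\ \underbrace{-\ \mathbb E_P\sum_j\mathbf 1\{T_j\le T\}\int_T^\infty\Delta_j\,dt}_{R_2}\ +\ \underbrace{\sum_j\mathbb E_P[\Xi_j;\,T_j\le T]}_{R_3}.\tag{9}$$

The terms $R_1$ and $R_2$ form the transient regret, caused by stopping at time $T$. The term $R_3$ is the learning regret.

## 4 Transient Regret Analysis

**Proposition 1 (Transient regret bound).** *For all $P\in\mathcal P$, all schedules and all $T>0$, we have $R_1+|R_2|\le C$.*

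*Proof.* At most two indices contribute to $R_2$, and both satisfy $jK\le L(T)$. Hence (2) and (3) give

$$|R_2|\le C\,\mathbb E_P\Big[e^{\gamma W(T)}\int_T^\infty e^{\gamma(X(t)-X(T))}dt\Big]\le CA^2.\tag{10}$$

For $R_1$, let $Y'$ be admissible. Replacing it by $Y'\wedge L$ does not increase the cost, so assume $Y'\le L$. With $\alpha_y=\inf\{t:Y'(t)>y\}$,

$$J_P(Y',T)-J_P(Y^P,T)=\int_0^\infty\mathbb E_P\big[S_y(\tau_y\wedge T)-S_y(\alpha_y\wedge T)\big]dy.$$

Fubini's theorem applies: at time $t$, the negative part of $g(X+y)(\mathbf 1\{\alpha_y\le t\}-\mathbf 1\{\tau_y\le t\})$ has $y$-integral at most $C+h(W(t))$.

Let $\rho_y=\alpha_y$ if $\alpha_y<T$, and $\rho_y=T\vee\tau_y$ otherwise. Then

$$S_y(\tau_y\wedge T)-S_y(\alpha_y\wedge T)=S_y(\tau_y)-S_y(\rho_y)-\mathbf 1\{\alpha_y<T<\tau_y\}\int_T^{\tau_y}g(X+y)\,dt.$$

The difference $S_y(\tau_y)-S_y(\rho_y)$ has nonnegative expectation, by optimality. On the event in the last term, $L(T)-K\le y\le L(T)$. The expected $y$-integral of that term is therefore bounded as in (10). ∎

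## 5 Learning Regret Analysis

### 5.1 Occupation and Second Moment Bounds

Define

$$f(z)=g^+(z\wedge1),\qquad\varphi_+(z)=f(z)e^{\gamma z},\qquad\varphi=g^-+\varphi_+.$$

Since $g(1)>0$, (4) implies

$$g^+\le C\varphi_+,\qquad|g(z)|e^{(\gamma-b)z}\le C\varphi(z).\tag{11}$$

The first lemma replaces strong convexity of the cost.

**Lemma 2.** *Let $P\in\mathcal P$, $y>0$ and $0<\varepsilon\le1$. Let $\alpha\le\beta$ be stopping times with $\mathbb E_P\beta<\infty$. Suppose $X(\alpha)+y\le0$ and $X(\beta)+y\le0$ on $\{\alpha<\beta\}$. Then*

$$\varepsilon\,\mathbb E_P\int_\alpha^\beta\varphi_+(X+y-\varepsilon)\,dt\le C\,\mathbb E_P\int_\alpha^\beta\big[g^+(X+y)-g^+(X+y-\varepsilon)\big]dt.$$

The second lemma bounds $\Xi_j^2$ in terms of pairs of levels.

**Lemma 3.** *For $P\in\mathcal P$ and $F\in\mathcal F_{T_j}$,*

$$\mathbb E_P[\Xi_j^2;F]\le C\iint_{\substack{y,y'\in I_j\\ y<y'}}\mathbb E_P\Big[\int_0^\infty\Big(\mathbf 1\{\eta_{y'}\le t<\tau_y\}\varphi(X+y)+\mathbf 1\{\tau_{y'}\le t<\eta_y\}\varphi(X+y')\Big)dt\,;\,F\Big]dy\,dy'.$$

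### 5.2 The Second Moment Is Controlled by the Mean

**Proposition 2.** *Let $P\in\mathcal P$, let $(\tau_y)$ be $P$-optimal, and let $(\eta_y)$ be any schedule. Then, for every $j$,*

$$\mathbb E_P[\Xi_j^2\mid\mathcal F_{T_j}]\le C\,\mathbb E_P[\Xi_j\mid\mathcal F_{T_j}].$$

*Proof.* Fix $F\in\mathcal F_{T_j}$ and write $\mathbb E=\mathbb E_P[\,\cdot\,;F]$. All stopping times below are at least $T_j$. Thus (5) and Lemma 2 remain valid for $\mathbb E$, because we can make the interval of integration empty outside $F$.

We bound the two terms of Lemma 3 separately. We use the inequality $g(z)-g(z-\varepsilon)\ge g^+(z)-g^+(z-\varepsilon)$ in both steps.

*Step 1: the competitor acts early.* Fix $y'\in I_j$ and write $\eta=\eta_{y'}$. For $jK<y\le y'$, set

$$U(y)=\mathbb E\int_\eta^{\eta\vee\tau_y}g(X+y)\,dt.$$

By (5), $U\ge0$. For $y+\varepsilon\le y'$, put

$$\alpha=\eta\vee\tau_y,\qquad\beta=\alpha^{y+\varepsilon}\wedge(\eta\vee\tau_{y+\varepsilon}).$$

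Then $\eta\le\alpha\le\beta$, and $X+y+\varepsilon\le0$ at both $\eta$ and $\beta$. By (5) at level $y+\varepsilon$, we have $U(y+\varepsilon)\ge\mathbb E\int_\eta^\beta g(X+y+\varepsilon)\,dt$. This integrand is nonnegative on $[\alpha,\beta)$. Therefore, by Lemma 2,

$$U(y+\varepsilon)-U(y)\ge\mathbb E\int_\eta^\beta\big[g^+(X+y+\varepsilon)-g^+(X+y)\big]dt\ge c\,\varepsilon\,\mathbb E\int_\eta^{\alpha}\varphi_+(X+y)\,dt.$$

In particular, $U$ is nondecreasing. Since $U(y)\ge0$, the expected integral of $g^-(X+y)$ over $[\eta,\alpha)$ is at most that of $g^+(X+y)$. By (11), we may thus replace $\varphi_+$ by $\varphi$ in the last bound.

Divide by $\varepsilon$ and integrate over $y\in(jK,y'-\varepsilon)$. The left side telescopes to at most $U(y')$. Letting $\varepsilon\downarrow0$ gives

$$\int_{jK}^{y'}\mathbb E\int_0^\infty\mathbf 1\{\eta_{y'}\le t<\tau_y\}\varphi(X+y)\,dt\,dy\le C\,\mathbb E\int_{\eta_{y'}}^{\eta_{y'}\vee\tau_{y'}}g(X+y')\,dt.\tag{12}$$

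*Step 2: the competitor acts late.* Now fix $y\in I_j$ and write $\eta=\eta_y$. For $y\le y'\le(j+1)K$, put $E_{y'}=\{\tau_{y'}<\eta\}$ and

$$V(y')=-\mathbb E\Big[\mathbf 1_{E_{y'}}\int_{\tau_{y'}}^{\eta^{y'}}g(X+y')\,dt\Big].$$

By (5), $V\ge0$. Let $y''=y'-\varepsilon\ge y$, so that $E_{y'}\subset E_{y''}$. Define a stopping time $\rho\ge\tau_{y''}$ by

$$\rho=\tau_{y'}\ \text{ on }E_{y'},\qquad\rho=\eta^{y''}\ \text{ on }E_{y''}\setminus E_{y'},\qquad\rho=\tau_{y''}\ \text{ elsewhere}.$$

Applying (5) to $\rho$ at level $y''$ gives

$$V(y'')\ge-\mathbb E\Big[\mathbf 1_{E_{y'}}\int_{\tau_{y'}}^{\eta^{y''}}g(X+y'')\,dt\Big].$$

Moreover, $g(X+y')\ge0$ on $[\eta^{y''},\eta^{y'})$. Hence, again by Lemma 2,

$$V(y'')-V(y')\ge\mathbb E\Big[\mathbf 1_{E_{y'}}\int_{\tau_{y'}}^{\eta^{y'}}\big[g^+(X+y')-g^+(X+y'')\big]dt\Big]\ge c\,\varepsilon\,\mathbb E\Big[\mathbf 1_{E_{y'}}\int_{\tau_{y'}}^{\eta^{y'}}\varphi_+(X+y'-\varepsilon)\,dt\Big].$$

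Thus $V$ is nonincreasing. Divide by $\varepsilon$, integrate over $y'$, and let $\varepsilon\downarrow0$. Since $\varphi_+$ has only countably many discontinuities, Fatou's lemma yields

$$\int_y^{(j+1)K}\mathbb E\Big[\mathbf 1_{E_{y'}}\int_{\tau_{y'}}^{\eta^{y'}}\varphi_+(X+y')\,dt\Big]dy'\le CV(y).$$

Over the same random interval, the expected integral of $g^-(X+y')$ equals $V(y')$ plus that of $g^+(X+y')$. Also $V(y')\le V(y)$, $\eta^{y'}\ge\eta$ and $\eta^y=\eta$. By (11),

$$\int_y^{(j+1)K}\mathbb E\int_0^\infty\mathbf 1\{\tau_{y'}\le t<\eta_y\}\varphi(X+y')\,dt\,dy'\le-C\,\mathbb E\int_{\tau_y}^{\eta_y\vee\tau_y}g(X+y)\,dt.\tag{13}$$

Integrate (12) over $y'\in I_j$ and (13) over $y\in I_j$, using a common constant. The right sides add up to $C\,\mathbb E\,\Xi_j$. Lemma 3 completes the proof. ∎

### 5.3 Learning Regret Bound

Suppose $\mathrm{KL}_T(P\|Q)<\infty$. For a stopping time $\alpha\le T$, let $m_\alpha$ be the density of $P$ with respect to $Q$ on $\mathcal F_\alpha$. Define

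$$Q^\alpha=m_\alpha Q,\qquad e(\alpha)=\mathbb E_P\log m_\alpha.$$

The law $Q^\alpha$ follows $P$ until $\alpha$ and $Q$ afterwards. For $\alpha\le\beta\le T$, the chain rule gives

$$\mathrm{KL}\big(P|_{\mathcal F_\beta}\,\big\|\,Q^\alpha|_{\mathcal F_\beta}\big)=e(\beta)-e(\alpha),\qquad0\le e(\alpha)\le e(\beta)\le\mathrm{KL}_T(P\|Q).\tag{14}$$

**Proposition 3 (Learning regret bound).** *If $P,Q\in\mathcal P$ and $(\eta_y)$ is $Q$-optimal, then $R_3\le C(1+\mathrm{KL}_T(P\|Q))$.*

*Proof.* We may assume that the entropy is finite. Fix $j$, and put

$$\xi=\Xi_j\mathbf 1\{T_j\le T\},\qquad Q'=Q^{T_j\wedge T},\qquad s=\mathbb E_P\xi-\mathbb E_{Q'}\xi.$$

By (8), $s$ is finite. Exchanging the two schedules changes the sign of $\Xi_j$, and the density of $Q'$ is $\mathcal F_{T_j}$-measurable. Proposition 2, applied under $P$ and under $Q$, therefore gives

$$\mathbb E_P\xi^2\le C\,\mathbb E_P\xi,\qquad\mathbb E_{Q'}\xi^2\le-C\,\mathbb E_{Q'}\xi.$$

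In particular,

$$0\le\mathbb E_P\xi\le s,\qquad\mathbb E_P\xi^2+\mathbb E_{Q'}\xi^2\le Cs.\tag{15}$$

Let $k_j=e(T_{j+2}\wedge T)-e(T_j\wedge T)$ and $N_j=\{T_j\le T<T_{j+2}\}$. Both $N_j$ and $\xi\mathbf 1_{N_j^c}$ are measurable with respect to $\mathcal F_{T_{j+2}\wedge T}$. Let $p$ and $q$ be densities of $P$ and $Q'$ on this $\sigma$-field. Squared Hellinger distance is bounded by relative entropy, so (14) gives $\int(\sqrt p-\sqrt q)^2\le k_j$. By Cauchy–Schwarz and (15),

$$\Big|\int\xi\mathbf 1_{N_j^c}(p-q)\Big|\le\sqrt{k_j}\,\Big(\int\xi^2\mathbf 1_{N_j^c}(\sqrt p+\sqrt q)^2\Big)^{1/2}\le C\sqrt{k_js}.$$

Furthermore, $Q'(N_j)\le2P(N_j)+2k_j$. A second use of Cauchy–Schwarz gives

$$\big|\mathbb E_P[\xi;N_j]\big|+\big|\mathbb E_{Q'}[\xi;N_j]\big|\le C\sqrt{s\,(P(N_j)+k_j)}.$$

Adding these bounds shows that $s\le C\sqrt{s\,(P(N_j)+k_j)}$. Hence

$$\mathbb E_P\xi\le s\le C\big(P(N_j)+k_j\big).$$

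Finally, $\sum_jP(N_j)\le2$ and $\sum_jk_j\le2\,\mathrm{KL}_T(P\|Q)$. ∎

## 6 Proofs of the Main Results

*Proof of Theorem 1.* Insert Propositions 1 and 3 into (9). ∎

*Proof of the upper bounds in Theorem 2.* We run Algorithm 1 on the union of four countable families, giving each family total weight $1/4$. All drifts lie in $[-\theta_1,-\theta_0]$, so all the laws belong to one class $\mathcal P$.

The first three families are unions of finite nets, with uniform weights within each net. A net is indexed by an integer horizon $N$ and one further positive integer $l$, and has weight proportional to $(Nl)^{-2}$. We apply (6) with $N=\lceil T\rceil$. Deterministic drifts are held constant after time $N$.

*Part 1.* Take $l=n$. Use drifts with at most $n$ pieces, integer breakpoints in $[0,N]$, and values on a grid of mesh at most $\sqrt{n/N}$. The logarithm of the size of this net is at most $Cn\log(2N/n)$. Rounding the breakpoints and values of $\theta$ gives squared $L^2[0,T]$ error at most $Cn$. Now use (7) and $\log N\le Cn\log(2N/n)$.

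*Part 2.* Functions on $[0,1]$ with supremum norm and total variation at most one can be covered by $\exp(C/\varepsilon)$ balls of radius $\varepsilon$ in $L^2$ (Birman and Solomjak, 1967). Let $l\ge1$ be the least integer with $V_l:=l/\sqrt N\ge V$. Rescale time by $N$, and put $\varepsilon=(V_l/N)^{1/3}$. After discretizing the initial value of $\theta$, we obtain an $\varepsilon$-net of logarithmic size at most $C(V_l/\varepsilon+\log N)$. Clip its elements to $[-\theta_1,-\theta_0]$. By (7), the approximation costs at most $CN\varepsilon^2$. Both $V_l/\varepsilon$ and $N\varepsilon^2$ equal $V_l^{2/3}N^{1/3}\le V^{2/3}N^{1/3}+1$.

*Part 3.* Take $l=m$. Use $m$-state chains with uniform initial law, rates on a positive grid of mesh $1/(mN)$, and drifts on a grid of mesh at most $1/N$. There are at most $(CmN)^{m^2}$ such models. Round each true rate $q$ up to a grid value $q'$. The entropy of the observed paths is at most that of the pair consisting of the chain and the observed path. Since

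$$q\log(q/q')-q+q'\le q'-q\le\frac1{mN},$$

this entropy is at most $\log m+C$.

*Part 4.* For each finite tuple of positive rational lags, choose a countable family of continuous functions $\psi$ with values in $[-\theta_1,-\theta_0]$, dense for locally uniform convergence. Let $Q_\psi$ have drift $\psi_t$, obtained by applying $\psi$ to the increments of $X$ over those lags. Here we set $X(s)=0$ for $s<0$.

Extend $\theta$ and the increments of $X$ to stationary processes on $\mathbb R$. Let $\bar\theta$ be the conditional mean of $\theta(0)$ given all increments before time $0$, and let $\bar\psi$ be $\psi$ evaluated at time $0$ on this extension. For $t$ beyond the largest lag,

$$\mathbb E(\hat\theta^P(t)-\psi_t)^2=\mathbb E(\theta(t)-\psi_t)^2-\mathbb E(\theta(t)-\hat\theta^P(t))^2\le\mathbb E(\bar\theta-\bar\psi)^2.$$

The right side can be made arbitrarily small by the choice of $\psi$. Equations (6) and (7) give $R_P(Y,T)=o(T)$. ∎

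The lower bounds use the following lemma, for which we enlarge $K$ if necessary. Let $J_\theta$ denote the cost under constant drift $\theta$. The filtration may contain initial information independent of $\theta$ and $B$.

**Lemma 4.** *For each $\theta\in[-\theta_1,-\theta_0]$ there is $r(\theta)\in[-K,0)$ such that reflection at $r(\theta)$, denoted by $Y^\theta$, comes from an optimal schedule.*

*Let $\theta$ be uniform on a subinterval of length $\delta$, and let $\ell\ge1$. For every adapted, nondecreasing, right-continuous $Y$, with $Y(0)$ of either sign, the mean over $\theta$ of $J_\theta(Y,\ell)-J_\theta(Y^\theta,\ell)$ is at least $c\log(\delta^2\ell)-C$.*

*Proof of the lower bounds in Theorem 2.* Divide $[0,T]$ into $n$ intervals of length $\ell=T/n\ge1$. On these intervals use independent drifts $\theta^{(i)}$, each uniform on the same interval of length $\delta\le\delta_0:=\theta_1-\theta_0$.

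Let $t_i$ be the start of the $i$-th interval. The past at $t_i$ is independent of $\theta^{(i)}$. So Lemma 4 applies to any control on this interval, with $Z(t_i)$ in the role of $Y(0)$.

An informed controller can reflect at $r(\theta^{(i)})$ on the $i$-th interval. Its state then lies in $[-K,W]$. It coalesces with the path reflected at the same level and restarted from $0$ at $t_i$, once $X$ has fallen by $W(t_i)+K$. Until then, it is at most $X-X(t_i)+W(t_i)+K$. By (2)–(4), its expected cost on the interval is at most $J_{\theta^{(i)}}(Y^{\theta^{(i)}},\ell)+C$.

Every control therefore has mean regret at least $n(c\log(\delta^2T/n)-C)$. For a large constant $M_0\ge\delta_0^2$, this is at least

$$c\,n\log(\delta^2T/n)\qquad\text{whenever }\delta^2T/n\ge M_0.$$

For part 1, take $\delta=\delta_0$ and use $\min\{n,\lfloor\delta_0^2T/M_0\rfloor\}$ intervals.

For part 2, a single interval with $\delta=\delta_0$ gives $c\log T$. If $V^2T\ge M_0$, also take

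$$n=\big\lfloor\min\{(V^2T/M_0)^{1/3},\ \delta_0^2T/M_0\}\big\rfloor,\qquad\delta=\sqrt{M_0n/T}.$$

The variation is then at most $n\delta\le V$, and the regret is at least $cn\ge cV^{2/3}T^{1/3}$. If $V^2T<M_0$, the logarithmic term already dominates. ∎

*Proof of Theorem 3.* Define $L$ and $W$ componentwise, and put

$$U=\frac4\gamma\log(dT),\qquad R=\frac{2\Lambda U}\mu,\qquad\zeta=T\wedge\inf\{t:M(t)>U\}.$$

Before $\zeta$ we have $0\le W_i\le U$. Let $\mathcal B$ be the set of admissible controls with $|Y_i-L_i|\le R$ for all $i$ and $t$.

*Step 1: restriction to $\mathcal B$.* Clipping each $Y_i$ to $[L_i-R,L_i+R]$ preserves admissibility. We show that it does not increase the cost before $\zeta$.

Let $x=Y-L$, and let $x^{(s)}$ be $x$ clipped to $[-s,s]^d$. If $|x_i|>s\ge R$, Assumption 3 gives

$$\operatorname{sgn}(x_i)\,\partial_ih(W+x^{(s)})\ge\operatorname{sgn}(x_i)\,\partial_ih(x^{(s)})-2\Lambda U\ge\mu s-2\Lambda U\ge0.$$

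So $s\mapsto h(W+x^{(s)})$ is nondecreasing for $s\ge R$, as claimed.

*Step 2: the control.* The set $\mathcal B-L$ is bounded, convex and closed in $L^2(Q\otimes dt)$ on $[0,T]$. For closedness, take the upper limit along an almost everywhere convergent subsequence, and then take right limits in time. Hence the continuous convex functional $\mathbb E_Q\int_0^\zeta h(X+Y)\,dt$ has a minimizer $Y^\circ\in\mathcal B$.

Let $Y^{Q,T}$ equal $Y^\circ$ before $\zeta$, and $Y^\circ(\zeta-)\vee L$ from $\zeta$ onward, with $Y^\circ(0-)=0$. After $\zeta$, each component of the state lies in $[0,M(T)+R]$. The expected cost on $[\zeta,T]$ under $P$ is thus at most

$$CdT\,\mathbb E_P[M(T)^2;\,M(T)>U]\le CA\,(dT)^2e^{-\gamma U/2}\le C.$$

Since $h\ge0$, it remains to compare $Y^\circ$ with an arbitrary $Y\in\mathcal B$ on $[0,\zeta)$.

*Step 3: blocks of levels.* For $j\ge0$, put $c_j(y)=\min\{(y-jR)^+,R\}$ and

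$$\Delta_{ij}=c_j(Y_i^\circ)-c_j(Y_i),\qquad\xi_{ij}=\int_0^\zeta\partial_ih(X+Y^\circ)\,\Delta_{ij}\,dt,\qquad\alpha_{ij}=\zeta\wedge\inf\{t:L_i(t)>(j-1)R\}.$$

For fixed $i$, the $\Delta_{ij}$ have a common sign and sum to $Y_i^\circ-Y_i$. The Hessian of $h$ is at least $\mu$ times the identity, so

$$\int_0^\zeta\big[h(X+Y^\circ)-h(X+Y)\big]dt\le\sum_{i,j}\Big(\xi_{ij}-\frac\mu2\int_0^\zeta\Delta_{ij}^2\,dt\Big).\tag{16}$$

Before $\zeta$, the process $\Delta_{ij}$ vanishes outside $[\alpha_{ij},\alpha_{i,j+3})$. For $t$ in this interval,

$$-U-3R\le X_i(t)-X_i(\alpha_{ij})\le U-\theta_0(t-\alpha_{ij}).$$

The interval therefore has length at most $CU$. Since $|\partial_ih(X+Y^\circ)|\le CU$ before $\zeta$, we get $|\xi_{ij}|\le CU^3$ and $\xi_{ij}^2\le CU^3\int_0^\zeta\Delta_{ij}^2\,dt$. Choose $\lambda=c/U^3$ so that

$$\lambda|\xi_{ij}|\le\tfrac12,\qquad\lambda\xi_{ij}^2\le\frac\mu2\int_0^\zeta\Delta_{ij}^2\,dt.$$

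*Step 4: change of measure.* Let $F\in\mathcal F_{\alpha_{ij}}$. Subtracting $\mathbf 1_F\Delta_{ij}$ from $Y_i^\circ$ replaces one term of $Y_i^\circ=\sum_kc_k(Y_i^\circ)$ by $c_j(Y_i)$ on $F$. Each $c_k$ is nondecreasing, so the new control is still in $\mathcal B$. First-order optimality of $Y^\circ$ gives $\mathbb E_Q[\xi_{ij};F]\le0$. Consequently $\mathbb E_{Q^{\alpha_{ij}}}\xi_{ij}\le0$.

The variable $\xi_{ij}$ is $\mathcal F_{\alpha_{i,j+3}}$-measurable. We use $x-x^2\le\log(1+x)$ for $|x|\le1/2$, the variational inequality $\mathbb E_PG\le\mathrm{KL}(P\|Q')+\log\mathbb E_{Q'}e^G$, and (14). They give

$$\mathbb E_P[\lambda\xi_{ij}-\lambda^2\xi_{ij}^2]\le e(\alpha_{i,j+3})-e(\alpha_{ij})+\log\mathbb E_{Q^{\alpha_{ij}}}(1+\lambda\xi_{ij})\le e(\alpha_{i,j+3})-e(\alpha_{ij}).$$

Summing over $i$ and $j$ bounds the expectation of (16) by $3d\,\mathrm{KL}_T(P\|Q)/\lambda$. ∎

## 7 Concluding Remarks

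For convex reflection control with uniformly stable input, the regret of planning under a forecast is bounded by a constant times one plus the forecast's relative entropy. Regret bounds for new demand models therefore reduce to prediction bounds, and the optimal policy never has to be described.

The results have several limits.

- We require convexity, whereas Pang, Yao and Yin allow some nonconvex costs in their parametric model.
- We do not optimize the constants or address the computation of optimal schedules.
- The dependence on $m$ in Theorem 2 and the logarithms in Theorem 3 are not claimed to be sharp.

Two-sided control, and multidimensional costs without diagonal dominance, are natural next questions.

## A Appendix: Proofs of the Lemmas

### A.1 Proof in Section 2.2

*Proof of Lemma 1.* For part 1, put $\alpha=H_{y+K}$. We may assume $\rho\ge\alpha$. Let $\beta$ be the first time after $\alpha$ at which $X-X(\alpha)>1$, and set $m=\mathbb E_P[\rho\wedge\beta-\alpha]$. If $m=\infty$, then $\mathbb E_PS_y(\rho)=-\infty$, so assume $m<\infty$.

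The function $\psi(z)=e^{\gamma z}-1-\gamma z$ is nonnegative and vanishes at $0$. It is at least $ce^{\gamma z}$ for $z\ge1$. For both input types, the drift of $\psi(X-X(\alpha))$ before $\beta$ is at most $C$. Itô's formula, localization and Fatou's lemma give

$$\mathbb E_P\big[e^{\gamma(X(\beta)-X(\alpha))};\ \beta<\rho\big]\le Cm.$$

On $[\alpha,\beta)$ we have $g(X+y)\le g(-1)<0$. At all times, $g(X+y)\le Ce^{-\gamma K}e^{\gamma(X-X(\alpha))}$, with $C$ independent of $K$. By (3),

$$\mathbb E_P\int_\alpha^\rho g(X+y)\,dt\le\big(g(-1)+Ce^{-\gamma K}\big)m,$$

which is nonpositive for large $K$.

For part 2, we use the following standard fact (El Karoui, 1981). Under the usual conditions, a continuous adapted reward on $[0,\infty]$ whose absolute value has an integrable supremum admits an optimal stopping time.

Apply this to $S_q(\cdot\wedge H_{q+K})$ for each rational $q>0$. After modification on a null set, we obtain an $(\mathcal F_t)$-stopping time $\rho\le H_{q+K}$. By part 1, it is optimal for $S_q$. The delayed time $\tau_q^\circ=\rho^{q}$ is also optimal and is at most $H_{q+K}$.

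If $\rho$ is optimal for $q$ and $\rho'$ is optimal for $q'>q$, then

$$\mathbb E_P[S_q(\rho)-S_q(\rho\wedge\rho')]\le\mathbb E_P\int_{\rho'}^{\rho\vee\rho'}g(X+q')\,dt\le0.$$

So the minimum of finitely many $\tau_q^\circ$ is optimal for the smallest index involved.

Define $\tau_y=\inf\{\tau_q^\circ:q>y,\ q\in\mathbb Q\}$. By right-continuity of the filtration, of $X$ and of $y\mapsto H_y$, this is a schedule. Approximate the infimum by finite minima. Right-continuity of $g$ and dominated convergence then show that $\tau_y$ is optimal for $S_y$. ∎

### A.2 Proofs in Section 5.1

*Proof of Lemma 2.* Fix $u\ge-y$. For $w\in(u,u+\varepsilon)$, define $N(w)$ as follows. In case (B), it is the local time of $X$ at $w$ accumulated on $[\alpha,\beta]$. In case (J), it is the number of jumps in $(\alpha,\beta]$ from $(-\infty,w]$ to $(w,\infty)$. In both cases,

$$\int_u^{u+\varepsilon}N(w)\,dw\le A^2\int_\alpha^\beta\mathbf 1\{u\le X<u+\varepsilon\}\,dt.\tag{17}$$

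In case (B) this follows from the occupation formula. In case (J), consider $X$ clipped to $[u,u+\varepsilon]$. It has the same value at $\alpha$ and $\beta$, so its total upward jump equals its total continuous decrease.

We claim that

$$\mathbb E_P\int_\alpha^\beta e^{\gamma(X-w)}\mathbf 1\{X>w\}\,dt\le C\,\mathbb E_PN(w).\tag{18}$$

In case (J), every time in $[\alpha,\beta)$ at which $X>w$ follows a jump counted by $N(w)$. By (3), the left side of (18) is at most $A\,\mathbb E_P\sum_se^{\gamma(X(s)-w)}$, where the sum runs over those jumps. The compensation formula and the condition on $\nu_t$ bound this by $A^2\,\mathbb E_PN(w)$.

In case (B), choose $\lambda$ with $\lambda A-\lambda^2/(2A^2)\le-1$. Apply the Itô–Tanaka formula to $1-e^{-\lambda(X-w)^+}$, which vanishes at both endpoints when $\alpha<\beta$. This gives

$$\mathbb E_P\int_\alpha^\beta\mathbf 1\{w<X<w+2\}\,dt\le\frac\lambda2e^{2\lambda}\,\mathbb E_PN(w).\tag{19}$$

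Now consider the successive passages from $w+1$ down to $w$ that begin in $[\alpha,\beta)$. Each ends by time $\beta$. By Itô's formula for $(X-w-1)^2$, each spends conditional expected time at least $1/(2A+A^2)$ in $(w,w+2)$. So (19) bounds their expected number by $C\,\mathbb E_PN(w)$.

By (3), each passage contributes at most $Ae^\gamma$ in conditional expectation to (18). Outside the passages we have $X\le w+1$, and (19) applies again. This proves (18).

Integrating (18) over $w$ and using (17), we obtain

$$\varepsilon\,\mathbb E_P\int_\alpha^\beta e^{\gamma(X-u)}\mathbf 1\{X\ge u+\varepsilon\}\,dt\le C\,\mathbb E_P\int_\alpha^\beta\mathbf 1\{u\le X<u+\varepsilon\}\,dt.$$

Set $u=v-y$ and integrate against the Stieltjes measure $df(v)$, which is supported on $[0,1]$. The lemma follows because $f(z)-f(z-\varepsilon)\le g^+(z)-g^+(z-\varepsilon)$. ∎

*Proof of Lemma 3.* Define

$$v(t)=e^{-(\gamma-2b)(X(t)+jK)}\mathbf 1\{t<T_{j+2}\},\qquad\Gamma(t)=\int_t^\infty v(s)\,ds.$$

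Given $\mathcal F_t$, the expected time that $X+jK$ spends in $[k,k+1)$ after $t$ is at most $Ae^\gamma$. To see this, apply (3) at the first time after $t$ at which $X+jK<k+1$.

Before $T_{j+2}$ we have $X+jK\ge-2K$. Summing a geometric series over $k$ gives $\mathbb E_P[\Gamma(t)\mid\mathcal F_t]\le C$. Since $\Gamma(t)^2=2\int_t^\infty v\,\Gamma\,ds$, we also have $\mathbb E_P[\Gamma(t)^2\mid\mathcal F_t]\le C$.

Next, $\int_0^\infty v\,(1+\Gamma)^{-2}dt\le1$. Cauchy–Schwarz therefore gives

$$\Xi_j^2\le\int_{T_j}^{T_{j+2}}\frac{\Delta_j^2}{v}\,(1+\Gamma)^2\,dt.$$

The process $\mathbf 1_F\Delta_j$ is adapted. Conditioning on $\mathcal F_t$ inside the integral yields

$$\mathbb E_P[\Xi_j^2;F]\le C\,\mathbb E_P\Big[\int_{T_j}^{T_{j+2}}\frac{\Delta_j^2}v\,dt\,;\,F\Big].$$

At any time $t$, monotonicity of the schedules implies that at most one of the sets $\{y:\eta_y\le t<\tau_y\}$ and $\{y:\tau_y\le t<\eta_y\}$ is nonempty. Two levels $y<y'$ both lie in the first set exactly when $\eta_{y'}\le t<\tau_y$. They both lie in the second exactly when $\tau_{y'}\le t<\eta_y$.

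Expand $\Delta_j^2$ as a double integral over such pairs. For $y,y'\in I_j$ and $t<T_{j+2}$, (4) and (11) give

$$\frac{|g(X+y)|\,|g(X+y')|}{v}\le C\min\{\varphi(X+y),\varphi(X+y')\}.$$

This proves the lemma. ∎

### A.3 Proof in Section 6

*Proof of Lemma 4.* Put $\kappa=2|\theta|/\sigma^2$ and $\Psi(z,\kappa)=\int_z^\infty e^{-\kappa s}g(s)\,ds$. As a function of $z$, $\Psi$ increases strictly from $-\infty$ on $(-\infty,0]$ and is positive on $[0,\infty)$. It therefore has a unique root $r=r(\theta)<0$, which is continuous in $\theta$. Take $K\ge\sup_\theta|r(\theta)|$.

Because $sg(s)\ge0$, with strict inequality for $s\ne0$, we have $\partial_\kappa\Psi\le-c$ for $z\in[-K,0]$. On this interval $\Psi$ is also Lipschitz in $z$. Hence

$$|r(\theta)-r(\theta')|\ge c\,|\theta-\theta'|.\tag{20}$$

Let $u=0$ on $(-\infty,r]$, and let $u'(z)=2\sigma^{-2}e^{\kappa z}\Psi(z,\kappa)$ for $z>r$. Then $u\ge0$, and $\frac12\sigma^2u''+\theta u'=-g$ almost everywhere on $(r,\infty)$. Also $u(z)\ge c(z-r)^2$ on $[r,0]$. For a stopping time $\eta\le H_{y+K}$, Itô's formula gives

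$$\mathbb E_\theta S_y(\eta)=u(y)-\mathbb E_\theta\,u(X(\eta)+y)-\mathbb E_\theta\int_0^\eta|g(X+y)|\,\mathbf 1\{X+y<r\}\,dt.$$

The stochastic integral is square integrable by (3), since $2b<\gamma$. Together with Lemma 1, this shows that $\tau_y=H_{y-r}$ is an optimal schedule. Its control is $(L+r)^+$, which is reflection at $r$.

Apply Itô's formula also to $((r-X-y)^+)^2$. Since $X+y\ge-K$ up to time $\eta$, the last expectation above is at least $c\,\mathbb E_\theta((r-X(\eta)-y)^+)^2$. Thus, for every schedule $(\eta_y)$,

$$\mathcal L_\theta(y):=\mathbb E_\theta[S_y(\tau_y)-S_y(\eta_y)]\ge c\,\mathbb E_\theta\big(X(\eta_y)+y-r(\theta)\big)^2.\tag{21}$$

On $\mathcal F_{H_{y+K}}$, the relative entropy of drift $\theta$ with respect to drift $\theta'$ is

$$\frac{(\theta-\theta')^2(y+K)}{2\sigma^2|\theta|}.$$

For $y\ge1$ and $|\theta-\theta'|=c_1/\sqrt y$ with $c_1$ small, the two laws therefore have total variation distance at most $1/2$ there. By (20) and (21), $\mathcal L_\theta(y)+\mathcal L_{\theta'}(y)\ge c/y$. Averaging over such pairs shows that the prior mean of $\mathcal L_\theta(y)$ is at least $c/y$ whenever $y\ge C/\delta^2$.

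Now take $Y$ as in the lemma. Pathwise,

$$h(X+Y^+)\le h(X+Y)+h(X)\mathbf 1\{X>0\}.$$

By (3), replacing $Y$ by the admissible control $Y^+$ increases the cost by at most $C$. The mixture $Q$ over $\theta$ belongs to $\mathcal P$. By Proposition 1, replacing $Y^+$ by $Y^Q$ increases the mean cost by at most another $C$.

Let $(\eta_y)$ be the schedule of $Y^Q$. By (9) and Proposition 1,

$$J_\theta(Y^Q,\ell)-J_\theta(Y^\theta,\ell)\ge\sum_j\mathbb E_\theta[\Xi_j;\,T_j\le\ell]-C.$$

Every summand is nonnegative, by Proposition 2. If $jK\le\theta_0\ell/2$, then $P_\theta(T_j>\ell)\le e^{-c\ell}$. By (8), the $j$-th summand is then at least $\int_{I_j}\mathcal L_\theta(y)\,dy-Ce^{-c\ell}$. Hence

$$J_\theta(Y^Q,\ell)-J_\theta(Y^\theta,\ell)\ge\int_0^{\theta_0\ell/2}\mathcal L_\theta(y)\,dy-C.$$

Averaging over $\theta$ and integrating $c/y$ from $C/\delta^2$ gives the lower bound $c\log(\delta^2\ell)-C$. ∎
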